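\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{\bf Reproducibility of the simplified bundle method for upper-$C^2$
problems with applications to two-stage optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
The simplified bundle method of Wang and Petra minimizes an upper-$C^2$ function
under equality and bound constraints, using one subgradient per step. Two runs
from the same point can differ in (1) their quadratic coefficients, (2) the
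subgradient returned at a kink and (3) the accuracy of the second-stage solves.
Since steepest descent curves branch, each of these can send the runs to
different solutions. This report determines how often that happens. Suppose that
no variable leaves a bound. Then, for almost every feasible starting point, all
runs with coefficients of order $\alpha$ and second-stage gap $\delta$ stay
within $O(1/\alpha+\sqrt\delta)$ of a single curve on bounded time intervals.
The same bound holds in the mean over starting points. Nothing is assumed about
the set of kinks, and the orders are optimal. For semialgebraic problems and
almost every linear cost, exact runs also have a common limit, outside a set of
starting points of measure $O(\alpha^{-\kappa})$. The condition on the bounds
cannot be dropped. In an example with three variables, the answer alternates
between two strict local minimizers as $\alpha\to\infty$, from an open set of
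starting points.
\end{abstract}

\noindent\textbf{Keywords:} Optimization; Upper-$C^2$; Bundle method;
Gradient flow; Reproducibility

\section{Introduction}\label{sec:intro}

The subject of this report is the problem
\begin{equation}\label{eq:prob}
\begin{aligned}
&\underset{x}{\text{minimize}} && r(x)\\
&\text{subject to} && c(x)=0,\\
&&& 0\le x\le u,
\end{aligned}
\end{equation}
where $c:\R^n\to\R^m$ is smooth and $r$ is upper-$C^2$, that is, locally the sum
of a concave function and a quadratic. Wang and Petra~\cite{WP22} solve it by a
simplified bundle method. Each step minimizes a model made of one subgradient
and the term $\frac12\alpha_k\norm d^2$, subject to the linearized constraints.
They prove that accumulation points are KKT points.

A nonconvex problem can have many KKT points. We ask whether the path of the
method, and the point it returns, are determined by the problem and the starting
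point, or whether they depend on how the method is tuned.

\subsection{Two-stage optimization}

In the power grid application of~\cite{WP22}, $r$ contains an average of optimal
values of contingency problems, which a quadratic penalty makes upper-$C^2$. The
rule for $\alpha_k$ is left to the user. The contingency problems are solved to
a tolerance, they can have several solutions, and the scenarios may be sampled.
Two implementations will therefore not produce the same iterates.

If $\nabla r$ were Lipschitz, Gronwall's inequality would bound the difference.
Here the subgradient jumps whenever a contingency changes its optimal response.
Such kinks can be dense, and two runs on opposite sides of one can separate at a
fixed speed however close they were. No estimate holds uniformly in the starting
point. We prove three results instead.
\begin{enumerate}
\item Until some variable leaves a bound, the error has the same order as for a
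smooth objective, both for almost every starting point and in the mean
(Theorem~\ref{thm:main}). The estimate covers all admissible choices of
coefficients, subgradients and errors at once.
\item For semialgebraic data and almost every linear cost, exact runs that never
leave a bound have a common limit with probability $1-O(\alpha^{-\kappa})$ over
the starting point (Theorem~\ref{thm:limit}).
\item Both conclusions can fail on an open set of starting points after a single
step in which variables leave their bounds (Example~\ref{ex:release}).
\end{enumerate}

\subsection{Nonsmooth descent flows}

Work on upper-$C^2$ objectives has continued in~\cite{WP23,KKL26,AJPT26}, with
stationarity as the goal of the convergence analysis. For general nonsmooth
functions, subgradient iterates with small steps approach the \emph{set} of
solutions of a differential inclusion~\cite{BHS22}. This does not compare two
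runs when the solution is not unique. Li~\cite{Li26} gives a Lipschitz
semialgebraic function for which the iterates and the flow have different limits
from an open set of starting points. Ahn et al.~\cite{Ahn22} study
reproducibility under inexact gradients and starting points for convex problems.

Without constraints, the field $-\nabla r$ satisfies a one-sided Lipschitz
condition that makes its flow stable \emph{backward} in time. Transport by such
fields was studied by Bouchut, James and Mancini~\cite{BJM05}. The work closest
to ours is that of Lions and Seeger~\cite{LS24}, who obtain existence,
almost-everywhere uniqueness and stability of the forward flow, together with BV
estimates. Almost-everywhere uniqueness in $\R^n$ is thus not new. We know of no
earlier convergence rate for a discretization of this forward flow, with or
without constraints. The quantitative theory of Crippa and De Lellis~\cite{CDL08}
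gives a logarithmic modulus and requires Sobolev fields, which excludes kinks.

Two ideas in the proof come from other settings. First, an explicit descent step
read backward is an implicit step for the weakly convex function $-r$. This lets
us adapt the telescoping argument behind the optimal error bounds of
Rulla~\cite{Rulla96} and Nochetto, Savar\'e and Verdi~\cite{NSV00}. Second, we
turn a backward error into a forward error by comparing the diameter of a
connected set with the volume of its neighborhood. Comparisons of length and
volume of this kind are used to prove BV regularity of inverse
homeomorphisms~\cite{CHM10}. Bounds obstruct this step, because they merge
trajectories. We restore invertibility by recording the time at which each
variable reaches its bound.

Section~\ref{sec:prob} introduces approximate descent paths and constructs the
backward map. Section~\ref{sec:alg} describes the algorithm, proves the two
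theorems and treats sampled two-stage problems. Section~\ref{sec:ex} gives
examples on the sharpness of the rates and the need for the hypotheses.
Section~\ref{sec:con} concludes.

\section{Problem setting, preliminaries and regularized descent}\label{sec:prob}

Let $X=[0,u]$, where all $u_i>0$, and let $\F=\{x\in X:c(x)=0\}$. Put $q=n-m$ and
assume $q\ge1$. The case $m=0$ is allowed. Two assumptions are in force
throughout.

\begin{assumption}\label{as:r}
There are $G,\rho>0$ such that, on an open convex neighborhood of $X$, the
function $r$ is $G$-Lipschitz and $r-\frac\rho2\norm\cdot^2$ is concave.
\end{assumption}

\begin{assumption}\label{as:c}
The map $c$ is $C^2$ and $\F$ is nonempty. At each point of $\F$, the gradients
of the equality constraints and of the active bounds are linearly independent.
\end{assumption}

Every function that is upper-$C^2$ near $X$ satisfies Assumption~\ref{as:r}
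(10.33, \cite{RW98}).

\subsection{Preliminaries and notation}

The closed ball is $B_s(a)$, Hausdorff measure is $\Hm^j$, and the Clarke
subdifferential is $\bar\partial r$. Starting points are measured by the
probability $\pi$ obtained by normalizing $\Hm^q$ on $\F$. The letter $C$ denotes
constants that depend only on $c,u,G,\rho$ and a ratio $\Gamma$ introduced in
Section~\ref{sec:desc}. The symbol $C_T$ denotes constants bounded by $Ce^{CT}$.
Both may change from line to line.

For $x\in X$ and $I\subset\{1,\dots,n\}$ put
\[
\A(x)=\{i:x_i\in\{0,u_i\}\},\qquad X_I=\{x\in X:I\subset\A(x)\},\qquad
\F_I=\F\cap X_I .
\]
For $x$ near $\F_I$, let $P_I(x)$ be the orthogonal projection onto
$\{w:\nabla c(x)^Tw=0,\ w_i=0\text{ for }i\in I\}$.

A vector $g$ is a \emph{$\delta$-subgradient} at $x\in X$ if $\norm g\le G$ and
\begin{equation}\label{eq:sub}
r(y)\le r(x)+g^T(y-x)+\tfrac\rho2\norm{y-x}^2+\delta\qquad\text{for all }y\in X .
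\end{equation}
Clarke subgradients satisfy this with $\delta=0$. The next lemma collects
standard consequences of Assumption~\ref{as:c}. Its proof is in the Appendix.

\begin{lemma}\label{lem:geom}
There is $\sigma\in(0,1)$ with the following properties.
\begin{enumerate}
\item[(a)] Let $x\in X$ and $\norm{c(x)}\le\sigma$. The matrix whose columns are
the $\nabla c_j(x)$, and the $e_i$ for which $x_i$ is within $\sigma$ of a bound,
has full column rank and least singular value at least $\sigma$.
\item[(b)] For such $x$ there is $y\in\F_{\A(x)}$ with
$\norm{y-x}\le C\norm{c(x)}$.
\item[(c)] For $a\in\F_I$ and $0<s\le1$, we have
$C^{-1}s^{q-|I|}\le\Hm^{q-|I|}(\F_I\cap B_s(a))\le Cs^{q-|I|}$.
\item[(d)] For $a\in\F$ and $s\le\sigma$, the set $\F\cap B_s(a)$ lies in a
connected subset of $\F\cap B_{Cs}(a)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:ineq}
Let $x\in X_I$ and let $g$ satisfy~\eqref{eq:sub}. Let
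$w=-g+\nabla c(x)\lambda+\zeta$, where $\zeta$ is supported on $I$ and
$\norm\lambda+\norm\zeta\le C$. Then, for all $y\in X_I$,
\[
r(y)\le r(x)-w^T(y-x)+C\big(\norm{y-x}^2+\norm{c(y)}+\norm{c(x)}\big)+\delta .
\]
\end{lemma}
\begin{proof}
Substitute $g=-w+\nabla c(x)\lambda+\zeta$ in~\eqref{eq:sub}. Taylor's formula
gives $\norm{\nabla c(x)^T(y-x)}\le\norm{c(y)}+\norm{c(x)}+C\norm{y-x}^2$. For
$i\in I$, the number $|y_i-x_i|$ is $0$ or $u_i$, so it equals $|y_i-x_i|^2/u_i$.
\end{proof}

\subsection{Approximate descent paths}

A \emph{descent curve} is a Lipschitz curve $\gamma:[0,\infty)\to\F$ along which
$\A(\gamma(t))$ is nondecreasing and
\begin{equation}\label{eq:flow}
\dot\gamma(t)\in-P_{\A(\gamma(t))}(\gamma(t))\,\bar\partial r(\gamma(t))
\qquad\text{for almost every }t .
\end{equation}
This is steepest descent in which a variable that reaches a bound stays there.

A descent curve starts from every point of $\F$. Indeed, a differential inclusion
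with a bounded, upper semicontinuous right-hand side and nonempty compact convex
values has local solutions (Chapter~2, \cite{AC84}). We apply this with
$I=\A(\gamma(0))$ fixed. The solution preserves $c$ and the variables in $I$. We
follow it until a new bound is reached, and repeat.

Fix $T>0$. A vector $\tau\in[0,T]^n$ of \emph{locking times} defines the sets
$I(t)=\{i:\tau_i<t\}$. For $\varepsilon\ge0$, an \emph{$\varepsilon$-path} is a
pair $(x,\tau)$ with two properties.
\begin{enumerate}
\item[(P1)] The curve $x:[0,T]\to X$ is $\Lambda$-Lipschitz, and for all $t$ we
have $x(t)\in X_{I(t)}$ and $\norm{c(x(t))}\le\varepsilon^2$.
\item[(P2)] There are a set $E\subset[0,T]$ of measure at most $\varepsilon$ and
a function $\chi\ge0$ with $\int_0^T\chi\le\varepsilon^2$ such that, for
$t\notin E$ and $y\in X_{I(t)}$,
\[
r(y)\le r(x(t))-\dot x(t)^T(y-x(t))
+\Lambda\big(\norm{y-x(t)}^2+\norm{c(y)}\big)+\chi(t).
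\]
\end{enumerate}
Here $\Lambda$ is a fixed constant of type $C$, large enough for descent curves
and for the paths in Lemmas~\ref{lem:reg} and~\ref{lem:path}. The
\emph{end datum} of the path is $z=(x(T),\tau)$.

For a descent curve, let $\tau_i$ be the first time at which variable $i$ is at a
bound, truncated at $T$. By Lemmas~\ref{lem:geom}(a) and~\ref{lem:ineq}, this
gives a $0$-path. The next lemma shows that a path is nearly determined by its
end datum.

\begin{lemma}\label{lem:back}
There is $L\in[1,C_T]$ such that any two $\varepsilon$-paths with end data $z,z'$
satisfy
\[
\max_{0\le t\le T}\norm{x(t)-x'(t)}\le L\big(\norm{z-z'}+\varepsilon\big).
\]
\end{lemma}
\begin{proof}
Put $\varphi=\norm{x-x'}^2$ and $S=\max\sqrt\varphi$. Let $E^*$ be the union of
$E$, $E'$ and $\{t:I(t)\ne I'(t)\}$. Then
$|E^*|\le2\varepsilon+\norm{\tau-\tau'}_1$. For $t\notin E^*$, apply (P2) to each
path with $y$ the position of the other, and add. This gives
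\[
0\le\tfrac12\dot\varphi+2\Lambda\varphi+2\Lambda\varepsilon^2+\chi+\chi' .
\]
Almost everywhere on $E^*$ we have $\dot\varphi\ge-4\Lambda S$. Gronwall's
inequality, applied backward from $T$, yields
\[
S^2\le e^{4\Lambda T}\big(\varphi(T)+4(\Lambda T+1)\varepsilon^2
+4\Lambda S|E^*|\big).
\]
Solving this quadratic inequality for $S$ proves the lemma.
\end{proof}

\subsection{Regularization of the descent flow}

The end data of feasible paths lie in the compact set
\[
Z=\{(y,\tau)\in\F\times[0,T]^n:\ \tau_i=T\text{ for }i\notin\A(y)\}.
\]
It is the union over $I$ of copies of $\F_I\times[0,T]^I$. Each locked variable
removes one dimension of position and adds one of time, so every nonempty piece
has dimension $q$.

The forward flow is discontinuous at kinks, and also where a curve grazes a
bound. We remove the first defect by mollification and the second by a thin layer
that pushes toward the bounds.

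\begin{lemma}\label{lem:reg}
For small $\eta>0$ and each $z\in Z$, there is a $C_T\sqrt\eta$-path $x_z^\eta$
with end datum $z$, such that $\Psi_\eta(z)=x^\eta_z(0)$ is a homeomorphism of
$Z$ onto $\F$.
\end{lemma}
\begin{proof}
Let $r_\eta$ be a mollification of $r$ at radius $\eta$. It satisfies
Assumption~\ref{as:r} with the same constants, and $|r_\eta-r|\le G\eta$ on $X$.

We first build a vector field on each $\F_I$. Fix $\bar x\in\F_I$, and let
$o_j=\pm e_j$, $j\in\A(\bar x)\setminus I$, be the outward normals of the
remaining active bounds. Let $o$ minimize $\norm{P_I(\bar x)o}$ over their convex
hull. Optimality and Lemma~\ref{lem:geom}(a) give
\[
o_j^TP_I(\bar x)o\ge\norm{P_I(\bar x)o}^2\ge\sigma^2/n .
\]
Put $w=2Gn\sigma^{-2}o$, or $w=0$ if there is no such $j$. Then
$o_j^TP_I(x)(w-\nabla r_\eta(x))>0$ for $x$ in a neighborhood of $\bar x$. Shrink
this neighborhood so that it lies in $B_\eta(\bar x)$ and meets no other bound.
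On it, $w^T(y-x)\le C\eta$ for all $y\in X$.

A smooth partition of unity glues these vectors into a field $w(x)$. Put
\[
b_I(x)=P_I(x)\big(w(x)-\nabla r_\eta(x)\big).
\]
This field is $C^1$ near $\F_I$ and is bounded by $C$. At each $x\in\F_I$ it
points strictly outward at every active bound not in $I$. Hence the flow of
$-b_I$ leaves $\F_I$ invariant.

Given $z=(y,\tau)\in Z$, solve $\dot x=b_{I(t)}(x)$ backward from $x(T)=y$. The
solution $x^\eta_z$ exists on $[0,T]$ and satisfies $x(t)\in\F_{I(t)}$. The
vector $g=\nabla r_\eta(x)-w(x)$ satisfies~\eqref{eq:sub} with $\delta=C\eta$. By
Lemma~\ref{lem:ineq}, (P2) holds with $\chi=C\eta$ and a finite set $E$.

The fields $b_I$ are Lipschitz for fixed $\eta$, and two solutions follow the same
field except during a time at most $\norm{\tau-\tau'}_1$. Gronwall's inequality
therefore shows that $\Psi_\eta$ is continuous.

Finally, we claim that
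\begin{equation}\label{eq:active}
\A(x^\eta_z(t))=\{i:\tau_i\le t\}\qquad\text{for }0\le t<T .
\end{equation}
The inclusion $\supset$ holds by construction. If a variable with $\tau_i>t$ were
at a bound at time $t$, the field would carry it out of $X$ immediately afterward,
which is impossible. By~\eqref{eq:active}, every solution obeys the following
forward rule: follow $b_{\A(x)}$ until the active set grows, and then switch
fields. From each point of $\F$ this rule produces exactly one path and one vector
$\tau$. Thus $\Psi_\eta$ is a continuous bijection between compact sets, and so a
homeomorphism.
\end{proof}

\begin{lemma}\label{lem:psi}
As $\eta\to0$, the maps $\Psi_\eta$ converge uniformly to an $L$-Lipschitz map
$\Psi:Z\to\F$. Every $\varepsilon$-path with end datum $z'$ satisfies
\begin{equation}\label{eq:shadow}
\norm{x(0)-\Psi(z)}\le L\big(\norm{z-z'}+\varepsilon\big)
\qquad\text{for all }z\in Z .
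\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:back},
$\norm{\Psi_\eta(z)-\Psi_{\eta'}(z')}\le
L\big(\norm{z-z'}+C_T\sqrt{\eta+\eta'}\big)$ for $z,z'\in Z$. This gives the
convergence and the Lipschitz bound. For~\eqref{eq:shadow}, compare the given path
with $x_z^\eta$ and let $\eta\to0$.
\end{proof}

\section{Reproducibility of the simplified bundle algorithm}\label{sec:alg}

\subsection{Algorithm description}\label{sec:desc}

At the point $x_k$, the method of~\cite{WP22} computes the solution $d_k$ of
\begin{equation}\label{eq:qp}
\begin{aligned}
&\underset{d}{\text{minimize}} && g_k^Td+\tfrac12\alpha_k\norm d^2\\
&\text{subject to} && c(x_k)+\nabla c(x_k)^Td=0,\qquad x_k+d\in X .
\end{aligned}
\end{equation}
Fix $\Gamma\ge1$. An \emph{$(\alpha,\delta)$-run} is a sequence
$x_{k+1}=x_k+d_k$ with $x_0\in\F$, in which $\alpha_k\in[\alpha,\Gamma\alpha]$
and $g_k$ is a $\delta$-subgradient at $x_k$. These choices are otherwise
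arbitrary. The run is \emph{exact} if $g_k\in\bar\partial r(x_k)$ for all $k$.

Step $k$ is a \emph{release} if $(d_k)_i\ne0$ for some $i\in\A(x_k)$. A
\emph{locked run} is defined like a run, with the constraints $d_i=0$,
$i\in\A(x_k)$, added to~\eqref{eq:qp}. Up to its first release, any run coincides
with a locked run. Statements about locked runs therefore apply to all runs up to
that moment.

\begin{lemma}\label{lem:step}
There is $\bar\alpha\ge1$ such that runs and locked runs are well defined for
$\alpha\ge\bar\alpha$. They satisfy $\norm{\alpha_kd_k}\le C$,
$\norm{c(x_{k+1})}\le C\norm{d_k}^2$ and
\begin{equation}\label{eq:kkt}
g_k+\alpha_kd_k=\nabla c(x_k)\lambda_k+\zeta_k,\qquad
\norm{\lambda_k}+\norm{\zeta_k}\le C,\qquad\zeta_k^Td_k\le0,
\end{equation}
with $\zeta_k$ supported on $\A(x_{k+1})$.
\end{lemma}
\begin{proof}
Assume inductively that $\norm{c(x_k)}\le1/\alpha$. By Lemma~\ref{lem:geom}(a),
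the linearized equations have a solution of norm at most $1/(\sigma\alpha)$ that
does not move any variable within $\sigma$ of a bound. For large $\alpha$, it is
feasible for both subproblems.

The step $d_k$ is the projection of $-g_k/\alpha_k$ onto the feasible set of the
subproblem. Hence $\norm{d_k}\le2G/\alpha_k+1/(\sigma\alpha)\le C/\alpha_k$. For
large $\alpha$, the bounds active at $x_{k+1}$ are then within $\sigma$ of $x_k$.
The optimality conditions and Lemma~\ref{lem:geom}(a) give~\eqref{eq:kkt}.
Taylor's formula gives $\norm{c(x_{k+1})}\le C\norm{d_k}^2\le1/\alpha$, which
closes the induction.
\end{proof}

Algorithm~1 of~\cite{WP22} has three further components: a restoration phase, a
line search on the constraints and an acceptance test. For large $\alpha$,
restoration is never called, since~\eqref{eq:qp} is feasible. In the notation
of~\cite{WP22}, the line search accepts the full step as soon as
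$\theta_k\norm{c(x_k+d_k)}_1\le\frac12\eta_\beta\alpha_k\norm{d_k}^2$. This holds
for large $\alpha$, because $\theta_k$ is bounded in terms of the multipliers. A
rejected step does not move the iterate, and with exact evaluations no step is
rejected once $\alpha_k>\rho$.

Thus, from a feasible point and with coefficients in $[\alpha,\Gamma\alpha]$, the
serious steps of that algorithm form a run when $\alpha$ is large. From now on we
assume $\alpha\ge\bar\alpha$.

\subsection{Convergence analysis}

We place $x_k$ at time $t_k=\sum_{j<k}1/\alpha_j$ and interpolate linearly. For a
locked run, $\tau_i$ is the first $t_k$ with $i\in\A(x_k)$, truncated at $T$.

\begin{lemma}\label{lem:path}
If $1/\alpha\le\varepsilon$ and $\delta\le\varepsilon^2$, every locked
$(\alpha,\delta)$-run is a $C_T\varepsilon$-path.
\end{lemma}
\begin{proof}
Property (P1) follows from Lemma~\ref{lem:step} and Taylor's formula. Call step
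$k$ regular if $\A(x_{k+1})=\A(x_k)$. At most $n$ steps are not regular. Let
$w_k=\alpha_kd_k$ be the velocity. For a regular step, Lemmas~\ref{lem:ineq}
and~\ref{lem:step} give
\begin{equation}\label{eq:node}
r(y)\le r(x_k)-w_k^T(y-x_k)+C\big(\norm{y-x_k}^2+\norm{c(y)}+\varepsilon^2\big),
\qquad y\in X_{\A(x_k)} .
\end{equation}

Let $\mathcal K$ be the set of $k$ such that $t_k<T$ and steps $k$ and $k+1$ are
both regular. Let $E$ be the part of $[0,T]$ outside the intervals
$(t_k,t_{k+1})$, $k\in\mathcal K$. Then $|E|\le2n\varepsilon$.

For $k\in\mathcal K$ put $\ell_k=r(x_k)-r(x_{k+1})-w_k^Td_k$. On $(t_k,t_{k+1})$,
concavity of $r-\frac\rho2\norm\cdot^2$ along the step gives
\[
r(x_k)-w_k^T(x(t)-x_k)\le r(x(t))+|\ell_k|+C\varepsilon^2 .
\]
Together with~\eqref{eq:node}, this proves the inequality in (P2) with
$\chi(t)=|\ell_k|+C\varepsilon^2$.

A single $\ell_k$ can be of order $1/\alpha$, so we need cancellation to bound
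$\int\chi$. Use~\eqref{eq:node} at $k$ with $y=x_{k+1}$, and at $k+1$ with
$y=x_k$. This gives
\[
-C\varepsilon^2\le\ell_k\le\frac{(w_{k+1}-w_k)^Tw_k}{\alpha_k}+C\varepsilon^2
\le\frac{\norm{w_{k+1}}^2-\norm{w_k}^2}{2\alpha_k}+C\varepsilon^2 .
\]
The last expression therefore bounds $|\ell_k|$ too, after enlarging $C$. Since
$1/\alpha_k\le\alpha_k/\alpha^2\le\Gamma^2/\alpha_k$, we obtain
\[
\sum_{k\in\mathcal K}\frac{|\ell_k|}{\alpha_k}
\le\frac1{\alpha^2}\sum_{k\in\mathcal K}\alpha_k|\ell_k|
\le\frac1{2\alpha^2}\sum_{k\in\mathcal K}\big(\norm{w_{k+1}}^2-\norm{w_k}^2\big)
+C(T+1)\varepsilon^2 .
\]
The last sum telescopes on each of at most $2n+1$ blocks of consecutive indices,
so it is at most $C$. Hence $\int_0^T\chi\le C(T+1)\varepsilon^2$.
\end{proof}

For $a\in\F$ and $\varepsilon>0$, consider all paths that start in
$B_\varepsilon(a)$ and are either descent curves, or locked $(\alpha,\delta)$-runs
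with $1/\alpha\le\varepsilon$ and $\sqrt\delta\le\varepsilon$. Their
\emph{spread} is
\[
D_\varepsilon(a)=\sup\Big(\max_{0\le t\le T}\norm{x(t)-x'(t)}
+\norm{\tau-\tau'}\Big),
\]
where the supremum is over all pairs of such paths. The proof below bounds
$D_\varepsilon$ by a Borel function, and its integral is understood as an upper
integral.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:r} and~\ref{as:c}, the following hold for $T\ge1$.
\begin{enumerate}
\item[(i)] For all $\varepsilon>0$, we have
$\int_\F D_\varepsilon\,d\pi\le C_T\varepsilon$.
\item[(ii)] There is a function $M:\F\to[0,\infty]$ with $\pi\{M>s\}\le C_T/s$
for all $s>0$, such that $D_\varepsilon(a)\le M(a)\varepsilon$ for all $a$ and
$\varepsilon$.
\item[(iii)] Outside a set of $\sigma$-finite $\Hm^{q-1}$ measure, the descent
curve $\gamma_a$ from $a$ is unique, and $D_\varepsilon(a)\to0$ as
$\varepsilon\to0$ for every $T$.
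\end{enumerate}
In particular, for almost every $a$ we have $M(a)<\infty$, and every
$(\alpha,\delta)$-run from $a$ satisfies
\[
\norm{x_k-\gamma_a(t_k)}\le M(a)\big(1/\alpha+\sqrt\delta\big)
\]
as long as $t_k\le T$ and no release has occurred.
\end{theorem}
\begin{proof}
Define a measure on $\F$ by $\nu(S)=\Hm^q(\Psi^{-1}(S))$. Its mass is $\Hm^q(Z)$,
which lies between $\Hm^q(\F)$ and $CT^q$. We shall prove that
\begin{equation}\label{eq:key}
D_\varepsilon(a)\le C_T\,\varepsilon^{1-q}\,\nu\big(B_{C_T\varepsilon}(a)\big)
\qquad\text{for all }a\in\F,\ 0<\varepsilon\le1 .
\end{equation}

By Lemma~\ref{lem:path}, all paths in the definition of $D_\varepsilon(a)$ are
$s$-paths, where $s=C_T\varepsilon\ge\varepsilon$. We always have
$D_\varepsilon\le\norm u+\sqrt n\,T$. If $Ls$ exceeds a fixed small constant, the
ball in~\eqref{eq:key} can be made to contain $\F$, and~\eqref{eq:key} follows. So
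assume that $Ls$ is small.

By Lemma~\ref{lem:geom}(b), the end datum of each path is within $Cs^2\le s$ of a
point $z\in Z$. By~\eqref{eq:shadow}, $\norm{\Psi(z)-a}\le3Ls$. Choose $\eta$ such
that $\norm{\Psi_\eta-\Psi}\le s$ on $Z$. By Lemma~\ref{lem:geom}(d), there is a
connected set $O$ with
\[
\F\cap B_{4Ls}(a)\subset O\subset\F\cap B_{CLs}(a).
\]
The set $Q=\Psi_\eta^{-1}(O)$ contains all the points $z$ just found, and it is
connected by Lemma~\ref{lem:reg}. Lemma~\ref{lem:back} gives
\begin{equation}\label{eq:diam}
D_\varepsilon(a)\le CL(\operatorname{diam}Q+s).
\end{equation}

Take $z_0,z_1\in Q$ at distance $l$. Since $Q$ is connected, it contains a point
at distance $2js$ from $z_0$ for each $j=0,\dots,\lfloor l/(2s)\rfloor$. There
are at least $(l+s)/(4s)$ such points, and the open balls of radius $s$ around
them are disjoint. By Lemma~\ref{lem:geom}(c) and the product form of the pieces
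of $Z$, each ball meets $Z$ in a set of measure at least $s^q/C$. The map $\Psi$
sends all these sets into $B_{CLs}(a)$. Hence
\[
\nu\big(B_{CLs}(a)\big)\ge C^{-1}s^{q-1}(l+s).
\]
Taking the supremum over $z_0,z_1$ and using~\eqref{eq:diam}
proves~\eqref{eq:key}.

For $\varepsilon>1$, the bounds in (i) and (ii) follow from
$D_\varepsilon\le C_T$. For $\varepsilon\le1$ we use~\eqref{eq:key}. By Fubini's
theorem and Lemma~\ref{lem:geom}(c),
\[
\int\nu(B_t(a))\,d\pi(a)=\int\pi(B_t(y))\,d\nu(y)\le Ct^q\nu(\F)
\qquad\text{for all }t>0 .
\]
This proves (i).

For (ii), put $\nu^*(a)=\sup_{t>0}t^{-q}\nu(B_t(a))$ and $M=C_T(1+\nu^*)$. Each
point of $\{\nu^*>b\}$ is the center of a ball with $\nu(B_t)>bt^q$. By the Vitali
covering lemma, a disjoint subfamily of these balls covers the set after dilation
by $5$. Hence $\pi\{\nu^*>b\}\le C\nu(\F)/b$.

For (iii), we use the density theorem (6.9, \cite{Mattila95}). It states that, for
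a finite Borel measure $\nu$, the set where
$\limsup_{t\to0}t^{1-q}\nu(B_t(a))\ge b$ has $\Hm^{q-1}$ measure at most
$C\nu(\R^n)/b$. Remove these sets for $b=1,\frac12,\frac13,\dots$ and for all
integers $T$. At every remaining point, \eqref{eq:key} gives
$D_\varepsilon(a)\to0$, which forces all descent curves from $a$ to coincide.
\end{proof}

The constants depend on $r$ only through $G$ and $\rho$. They do not involve the
number of kinks or the angles at which the kinks are crossed.

\subsection{Application to sampled two-stage problems}

Consider the smoothed objective of~\cite{WP22},
\[
r(x)=f(x)+\mathbb E\,r_\mu(x,\omega),\qquad
r_\mu(x,\omega)=\min_{y\in Y_\omega}\ \mu\norm{Wx-h(y,\omega)}^2+p(y,\omega).
\]
Assume that $f$ is $C^2$, that $h$ and $p$ are uniformly bounded, and that the
minimum is attained and measurable in $\omega$. Choose $G$ and $\rho-1$ to bound
the gradient and the Hessian of $f+\mu\norm{Wx-h}^2$ near $X$.

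Draw $K\ge2$ independent scenarios. At a point $x$, the oracle finds any points
$y_i\in Y_{\omega_i}$ whose optimality gaps average at most $\delta$, and returns
\[
g=\nabla f(x)+\frac{2\mu}K\sum_{i=1}^KW^T\big(Wx-h(y_i,\omega_i)\big).
\]

\begin{corollary}\label{cor:saa}
Put $\varepsilon=1/\alpha+\sqrt\delta+C\sqrt{\log K/K}$. With probability at
least $1-1/K$ over the sample, the following holds for all $a\in\F$. Every locked
run from $a$ with this oracle stays within $D_\varepsilon(a)\le M(a)\varepsilon$
on $[0,T]$ of every descent curve from $a$ of the expected cost $r$.
\end{corollary}
\begin{proof}
Let $r_K$ be the sampled objective. The points $y_i$ remain feasible when $x$
changes, so
\[
r_K(x')\le r_K(x)+g^T(x'-x)+\tfrac{\rho-1}2\norm{x'-x}^2+\delta .
\]
Apply Hoeffding's inequality to the increments of $r_K-r$ between the at most
$CK^{2n}$ pairs of points in a $1/K$-net of $X$. Extend the bound to $X$ by
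Lipschitz continuity. With probability at least $1-1/K$, all $x,x'\in X$ satisfy
\[
|(r_K-r)(x')-(r_K-r)(x)|\le C\sqrt{\frac{\log K}K}\,\norm{x'-x}+\frac CK
\le\tfrac12\norm{x'-x}^2+\frac{C\log K}K .
\]
On this event $g$ is a $(\delta+C\log K/K)$-subgradient of $r$, and
Theorem~\ref{thm:main} applies.
\end{proof}

The corollary does not require the sampled subdifferentials to converge
uniformly. That property can fail even for convex integrands~\cite{TR25}.

\subsection{The limit of a run}

We now let $k\to\infty$. In this subsection $r$ and $c$ are semialgebraic on $X$.
This covers smoothed two-stage problems with polynomial data and finitely many
contingencies. The objective is $r_v(x)=r(x)-v^Tx$, and constants may also depend
on $r$ and $v$.

Call $\bar x\in\F$ a \emph{face minimizer} if the restriction of $r_v$ to
$\F_{\A(\bar x)}$ is $C^2$ near $\bar x$, with zero gradient and positive definite
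Hessian there. A point with $|\A(\bar x)|=q$ counts as a face minimizer. The first
part of the next proof is the usual dimension argument for generic semialgebraic
problems; compare~\cite{DIL16}.

\begin{lemma}\label{lem:generic}
For almost every $v$, there is a finite set of face minimizers such that, for
almost every $a$, the curve $\gamma_a$ converges to a point $\bar x(a)$ of this
set. Moreover, for each $s_0>0$ there are $C,\beta>0$ such that, for every $T$,
\begin{equation}\label{eq:settle}
\gamma_a(t)\in\F_{\A(\bar x(a))}\cap B_{s_0}(\bar x(a))\qquad\text{for all }t\ge T
\end{equation}
outside a set of starting points of measure at most $Ce^{-\beta T}$.
\end{lemma}
\begin{proof}
We use two facts from semialgebraic geometry~\cite{vdD98}. A semialgebraic
function on a semialgebraic $C^2$ manifold is $C^2$ off a closed semialgebraic set
of smaller dimension. Also, $\dim(\overline S\setminus S)<\dim S$ for every
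nonempty semialgebraic set $S$.

\emph{Critical points.} Choose a relatively open semialgebraic set
$U_I\subset\{x\in\F:\A(x)=I\}$ on which $r|_{\F_I}$ is $C^2$, with
$\dim(\F_I\setminus U_I)<q-|I|$. Write $\nabla_I$ for the gradient along $\F_I$.
By~\eqref{eq:sub}, $P_I\bar\partial r=\{\nabla_Ir\}$ on $U_I$. The set
\[
\mathcal G_I=\{(x,v):x\in U_I,\ \nabla_Ir_v(x)=0\}
\]
is a semialgebraic $C^1$ manifold of dimension $n$. By Sard's theorem and the
second fact, almost every $v$ is a regular value of its projection
$(x,v)\mapsto v$ and lies outside the projection of
$\overline{\mathcal G_I}\setminus\mathcal G_I$. Fix a $v$ with these properties
for all $I$.

Regularity means that the critical points of $r_v$ on $U_I$ are nondegenerate.
Suppose that $x_j\in U_I$, $x_j\to x$ and $\nabla_Ir_v(x_j)\to0$. Then
$(x_j,v+\nabla_Ir_v(x_j))\in\mathcal G_I$ tends to $(x,v)$, so $x$ is a critical
point in $U_I$. Hence there are finitely many critical points, and
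$\norm{\nabla_Ir_v}$ is bounded below on $U_I$ outside any neighborhood of them.

\emph{Non-concentration.} Let $S\subset\F_I$ be a Borel set. If
$\gamma_a(t)\in S$ and $\A(\gamma_a(t))=I$, then~\eqref{eq:shadow} with horizon
$t$ shows that $a$ lies in the image of $S\times[0,t]^I$ under $\Psi$. Therefore
\begin{equation}\label{eq:noncon}
\pi\{a:\gamma_a(t)\in S,\ \A(\gamma_a(t))=I\}\le Ce^{Ct}\,\Hm^{q-|I|}(S).
\end{equation}
The map $(a,t)\mapsto\gamma_a(t)$ is continuous off the exceptional set of
Theorem~\ref{thm:main}(iii). By~\eqref{eq:noncon} and Fubini's theorem, almost
every curve lies in $\bigcup_IU_I$ at almost every time. Along such a curve,
$\frac d{dt}r_v=-\norm{\nabla_Ir_v}^2$ almost everywhere.

\emph{Visits.} Around each critical point in $U_I$, take small concentric balls
$N'\subset N$ relative to $\F_I$, of different radii. Choose the sets $N$ disjoint
and contained in the corresponding $U_I$. A visit begins when the curve enters
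some $N'$ and ends when it leaves $N$. Since $r_v$ is bounded, the total time
spent outside the sets $N'$ is bounded by a constant. Each completed visit uses a
fixed positive amount of that time, so the number of visits is also bounded by a
constant.

At a minimizer, choose the balls so that a visit never ends and the curve
converges exponentially. At any other critical point, the gradient field is $C^1$
and hyperbolic. Take coordinates $(\xi^+,\xi^-)$ that diagonalize its
linearization, where $\xi^+$ is the unstable part and has dimension at least one.
If $N$ is small, the difference $\Delta$ of two orbits in $N$ satisfies
\[
\frac d{dt}\big(\norm{\Delta^+}^2-\norm{\Delta^-}^2\big)\ge2\beta_0\norm\Delta^2
\]
for some $\beta_0>0$. Thus two points with the same $\xi^-$ whose orbits stay in
$N$ for a time $s$ are within $Ce^{-\beta_0s}$ of each other. By Fubini's theorem,
the points that stay that long form a set of measure at most $Ce^{-\beta_0s}$ in
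$\F_I$.

Fix a large constant $A$. Given $s\ge0$, discard the starting points whose curve
stays in a non-minimizing $N$ throughout $[k,k+s+Ak]$ for some integer $k\ge1$.
By~\eqref{eq:noncon}, they have measure at most
\[
\sum_{k\ge1}Ce^{Ck}e^{-\beta_0(s+Ak)}\le Ce^{-\beta_0s}.
\]
For the other starting points, a non-minimizing visit that begins at time $t$ ends
by time $(1+A)(t+1)+s$. Both the number of visits and the time between them are
bounded. Hence a visit to a minimizer begins by time $C(1+s)$,
and~\eqref{eq:settle} holds a bounded time later.
\end{proof}

\begin{theorem}\label{thm:limit}
Let Assumptions~\ref{as:r} and~\ref{as:c} hold, with $r$ and $c$ semialgebraic on
$X$. For almost every $v$, there are $C,\kappa>0$ with the following property. For
each large $\alpha$, outside a set of starting points $a$ of measure at most
$C\alpha^{-\kappa}$, every exact locked run for $r_v$ from $a$ converges to
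$\bar x(a)$. In particular, so does every exact run without a release.
\end{theorem}
\begin{proof}
Put $\phi=r_v+\theta\norm c$, with $\theta$ a large constant. This is the merit
function of~\cite{WP22}, up to the choice of norm. By~\eqref{eq:kkt},
$g_k^Td_k\le-\alpha_k\norm{d_k}^2+\theta\norm{c(x_k)}$. With~\eqref{eq:sub} and
Lemma~\ref{lem:step}, this gives, for large $\alpha$,
\begin{equation}\label{eq:merit}
\phi(x_{k+1})\le\phi(x_k)-\tfrac\alpha2\norm{d_k}^2 .
\end{equation}

Let $\bar x$ be one of the face minimizers of Lemma~\ref{lem:generic}, and put
$I=\A(\bar x)$. By Lemma~\ref{lem:geom}(b), $\bar x$ is a strict local minimizer
of $\phi$ on $X_I$ when $\theta$ is large. Choose $s_1$ so that, in
$B_{2s_1}(\bar x)$, no other bound is active, $\bar x$ is the only minimizer of
$\phi$ on $X_I$, and $r_v|_{\F_I}$ is $C^2$ with no other critical point. Choose
$s_0<\min\{1,s_1/3\}$ so that $\phi$ is smaller on $X_I\cap B_{3s_0}(\bar x)$ than
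its minimum over the points of $X_I$ with $s_1\le\norm{x-\bar x}\le2s_1$. The same
radii can serve for all of these finitely many points.

Suppose that an exact locked run has an iterate in $X_I\cap B_{3s_0}(\bar x)$. Its
steps are shorter than $s_1$, so by~\eqref{eq:merit} it stays in
$X_I\cap B_{s_1}(\bar x)$. Also $d_k\to0$, and hence $c(x_k)\to0$. Passing to the
limit in~\eqref{eq:kkt} shows that every accumulation point is a critical point of
$r_v|_{\F_I}$. The run therefore converges to $\bar x$.

Now let $T\ge1$, and suppose that~\eqref{eq:settle} holds from time $T-1$ on and
that $D_{1/\alpha}(a)<s_0$. The curve $\gamma_a$ has locking times at most $T-1$
for the variables in $I=\A(\bar x(a))$. So every exact locked run from $a$ locks
these variables before time $T$. Its first iterate after time $T$ then lies in
$X_I\cap B_{3s_0}(\bar x(a))$, and the run converges to $\bar x(a)$.

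By Lemma~\ref{lem:generic} and Theorem~\ref{thm:main}(ii), the excluded starting
points have measure at most $Ce^{-\beta T}+Ce^{CT}/\alpha$. Taking $T$ to be a
small multiple of $\log\alpha$ completes the proof.
\end{proof}

\section{Examples}\label{sec:ex}

The three examples have no equality constraints, and their boxes are translated
for convenience. The first two have concave, piecewise linear objectives. For
them, Algorithm~1 of~\cite{WP22} rejects no step and keeps $\alpha_k=\alpha$.

\begin{example}[Optimality of the rates]\label{ex:sharp}
On $[-100,100]^2$, put $y_1=2x_1+x_2$, $y_2=x_1-2x_2$ and
\[
r(x)=-\max\{x_1,\ y_1+1,\ 2y_1+1+|y_2|\}.
\]
Let $T=5$, $a_1\in(-2,-1)$ and $|a_2+\frac13|<\frac1{100}$.
\end{example}

The descent curve moves with velocity $(1,0)$ until it meets the line
$x_1+x_2+1=0$, where $y_2=-1-3a_2$. It then moves with velocity $(2,1)$, which
keeps $y_2$ fixed. Before time $2$ the third term takes over, and from then on
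$|y_2|$ grows at rate $5$ with the sign of $y_2$ unchanged.

A run with large $\alpha$ does the same, except that it overshoots the line in the
$x_1$ direction by some $\xi\in[0,1/\alpha]$. It therefore carries the value
$y_2=-1-3a_2+\xi$. If $0<1+3a_2<1/(2\alpha)<\xi$, the run and the curve end on
opposite sides of $y_2=0$. These starting points have area
$(1+o(1))/(12\alpha)$, so
\[
\pi\{D_{1/\alpha}\ge1\}\ge c_0/\alpha
\]
for some $c_0>0$. Hence the order in Theorem~\ref{thm:main}(i) and the tail bound
in (ii) are optimal, and $M$ cannot be chosen integrable. The descent curve
branches for $a_2=-\frac13$, so the dimension in (iii) is optimal too.

The order $\sqrt\delta$ is already attained for $r=0$. There, every vector of norm
at most $\min\{G,\sqrt{2\rho\delta}\}$ is a $\delta$-subgradient.

\begin{example}[One release]\label{ex:release}
On $[-1,1]\times[0,1]^2$, let $r(x)=-\max_{0\le j\le3}w_j^Tx$, where
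\[
w_0=(1,-1,-1),\quad w_1=(5,1,1),\quad w_2=(4,10,-1),\quad w_3=(2,-1,21).
\]
Let $\alpha\ge100$, $a_1\in(-1,-\frac12)$ and $a_2,a_3\in(0,\frac1{100})$. Put
$\xi=\alpha a_1-\lfloor\alpha a_1\rfloor$, and assume $\xi\notin\{0,\frac12\}$.
\end{example}

Each step adds $w_j/\alpha$ for the maximizing index $j$ and projects onto the
box. The index is $0$ as long as $-x_1>22\max\{x_2,x_3\}$. The run thus reaches
the edge $x_2=x_3=0$ and follows it to $(\xi,0,0)/\alpha$. There the index is $1$,
and the next step is a release, leading to $(5+\xi,1,1)/\alpha$. At this point the
four values $\alpha w_j^Tx$ are
\[
3+\xi,\qquad27+5\xi,\qquad29+4\xi,\qquad30+2\xi .
\]

If $\xi>\frac12$, the run moves to $(9+\xi,11,0)/\alpha$. It stays in
$\{0<x_1\le x_2,\ x_3=0\}$, where the index is $2$, and stops at $(1,1,0)$ with
value $-14$.

If $\xi<\frac12$, the run moves to $(7+\xi,0,22)/\alpha$. It stays in
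$\{0<x_1\le x_3,\ x_2=0\}$, where the index is $3$, and stops at $(1,0,1)$ with
value $-23$.

Both points are strict local minimizers and are reached before time $2$. For every
starting point in this open set, the answer is therefore a nonconstant periodic
function of $\alpha$. A small linear cost $-v^Tx$ does not remove the effect. It
replaces each velocity $w_j$ by $w_j+v$ and $\xi$ by the fractional part of
$\alpha a_1/(1+v_1)$. The threshold $\frac12$ moves by $O(\norm v)$, and the other
comparisons remain strict. So neither theorem extends to runs with releases.

\begin{example}[H\"older gradient]
For $0<\beta<1$, let $r(x)=-x_1-x_1|x_2|^{1+\beta}$ on $[-3,3]^2$. This function
has a $\beta$-H\"older gradient. It is upper-$C^1$ but not upper-$C^2$.
\end{example}

In the interior of the box, a descent curve satisfies
$\dot x_1=1+|x_2|^{1+\beta}$, and $\frac d{dt}|x_2|^{1-\beta}=(1-\beta^2)x_1$
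while $x_2\ne0$. Suppose that $a_1\in(-2,-1)$ and
$|a_2|^{1-\beta}<(1-\beta^2)/8$. Then the curve reaches $x_2=0$ while
$x_1<-\frac12$. Once $x_1>0$, it can leave this line on either side. So uniqueness
fails on an open set of starting points, and Assumption~\ref{as:r} cannot be
replaced by the upper-$C^1$ property.

\section{Conclusions}\label{sec:con}

The upper-$C^2$ property, introduced in~\cite{WP22} to obtain convergence, also
makes the simplified bundle method reproducible from almost every starting point,
up to the first release. Crossing kinks, following curved equality constraints and
reaching bounds do not change the order of the error. After a release, the answer
can depend on the tuning however small the steps are.

The estimates are asymptotic. The constant $C_T$ is exponential in $T$, with a
rate that grows with the dimension and with $\rho$. It is therefore of no
numerical use at penalties as large as those in~\cite{WP22}. We have not
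determined the best constant. We also do not know whether $\kappa=1$ is admissible
in Theorem~\ref{thm:limit}.

\appendix
\section{Geometry of the feasible set}

\begin{proof}[Proof of Lemma~\ref{lem:geom}]
Fix $\bar x\in\F$. By Assumption~\ref{as:c}, the components of $c$ and the slacks
of the bounds active at $\bar x$ can be completed to a $C^2$ coordinate system.
Shrink its domain so that it maps bi-Lipschitzly onto a cube centered at the
origin, the other bounds stay at a positive distance, and the constraint gradients
stay uniformly independent.

In these coordinates, $X$ is given by nonnegative slacks. The set $\F_I$ is given
in addition by the vanishing of the $c$-coordinates and of the slacks in $I$. It
is thus a convex box of dimension $q-|I|$, or is empty. This proves (a), (c) and
(d) locally. For (b), set the $c$-coordinates of $x$ to zero and keep the others.

Finitely many half-size charts cover the compact set $\F$. They also cover
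$\{x\in X:\norm{c(x)}\le\sigma\}$ when $\sigma$ is small. This makes the constants
uniform.
\end{proof}

\end{document}
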